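# How Much of the Call Stack Does a Subroutine Need? Tight Bounds for Goal-Directed Partial Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchically optimal policy may depend on the entire call stack. This paper determines how much of the stack must be kept when a relative loss $\varepsilon$ is allowed. We consider goal-directed programs with finite-state, possibly recursive subroutines. Every step, including calls and returns, costs at least 1, and each subroutine has at most $k$ exits and a bounded number of possible calling frames. For a completion reward discounted at rate $\eta$, the top $\lceil \ln k/(2\eta\varepsilon)\rceil$ frames and one subgoal always suffice to obtain value $(V^*)^{1+\varepsilon}$. For expected cost, $O(L^2\varepsilon^{-2}\log k)$ frames and one subgoal come within a factor $1+\varepsilon$ of the optimum, provided any outcome of a random action can be turned into any other at expected cost $L$. For small $\varepsilon$, and $k$ at least polynomial in the other parameters, no encoding of the context uses asymptotically fewer bits. Both policies come from a two-part value decomposition and are computable in polynomial time for fixed $\varepsilon$ and $\eta$ or $L$. The optimal expected cost can be approximated equally fast without reversibility, if the optimal cost-to-go is finite and differs by at most $L$ between the outcomes of any action. Under the exponential time hypothesis, the power $\varepsilon^{-2}$ in the exponent of this running time cannot be lowered.

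## 1 Introduction

A cook chopping an onion may be making a stock, for a sauce, for a dish, for a banquet. Any of these purposes could in principle bear on how the onion should be chopped, yet the cook does well by remembering the last few of them and the result that was asked for. An agent executing a partial program is in a similar position. Its purposes are recorded on a call stack, and the number of possible stacks is exponential in the depth of the program, or infinite if the program is recursive. Subroutine policies can be reused only to the extent that the stack can be ignored.

Hierarchical reinforcement learning offers two responses. Dietterich's MAXQ [6] ignores the stack and uses a two-part value decomposition, but guarantees only *recursive optimality*. Andre and Russell [1], building on HAMs [19], retain *hierarchical optimality*, which is optimality among all policies consistent with the program. They add a third component, $Q_e$, for what happens after the current subroutine returns. Their user must supply the abstraction, and one of their conditions assumes that it already determines the optimal policy. They leave open whether the third component is necessary and how abstractions could be found automatically.

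Other work summarizes the context by the values of the subroutine's $k$ exits [12, 13, 17, 18]. Covering these vectors by a grid takes a number of policies exponential in $k$. Stronger guarantees have been obtained by assuming that local policies are optimal [16], or that committing to an exit costs little [4]. For recursive programs, single-exit problems with positive costs are solvable by linear programming [9]. With multiple exits, optimal termination probabilities cannot even be approximated [10], and reward thresholds are undecidable [12].

We show that, for goal-directed programs whose steps all cost at least 1, a window of $O(\log k)$ frames and one subgoal can replace $Q_e$ at a small relative loss. Section 3 gives the corresponding two-part decomposition. Section 4 bounds its loss, for arbitrary dynamics under a discounted completion reward and for correctable dynamics under expected cost. The bounds do not depend on stack depth or task length. Section 5 derives planning and learning algorithms, which are polynomial for fixed accuracy and noise or discount parameters when each subroutine has boundedly many calling frames. Section 6 proves lower bounds on the size of the context and on the running time.

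Several ingredients are classical. Guessing the exit of a call is the standard conversion of a pushdown automaton to a grammar, and cutting at every $h$-th level is Baker's shifting technique [2]. Our running times resemble those known for the joint spectral radius [3]. Theorem 3 reflects the known fact that a few interventions can steer a random process into an unlikely event [8].

## 2 Background

We describe a program and its environment together, as a recursive MDP [10]. There are finitely many subroutines, each with its own finite set of *control states*. A control state holds the environment state, the program counter and the local variables. A *frame* holds what a caller needs in order to resume. There are finitely many frames, each with a fixed caller and callee.

Each control state $q$ has a finite, nonempty set of actions. Each action has a cost $c\ge1$ and is of one of three kinds:

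- A **move** draws the next state from a distribution $P(\cdot\mid q,a)$ over the same subroutine. States of positive probability are its *outcomes*.
- A **call** pushes a specified frame $\gamma$ and enters a specified state $q'$ of the callee.
- A **return** pops the top frame $\gamma$ and resumes the caller at a specified state $\mathrm{ret}(\gamma,q)$.

States with a return action are *exits*. Each subroutine has between 1 and $k$ exits and is the callee of at most $B$ frames, where $k,B\ge2$. A run starts at state $q_0$ of the root subroutine, which has a single exit $e_0$. It finishes when the root returns with an empty stack. Let $C$ be the total cost, with $C=\infty$ if the run never finishes. Policies may be randomized and may use the whole history.

For a random variable $Z\in[0,\infty]$, write
$$E_\eta[Z]=-\tfrac1\eta\ln E\,e^{-\eta Z}\quad(\eta>0),\qquad E_0[Z]=E[Z].$$
This is the exponential certainty equivalent [14]. It is additive on independent sums, and Jensen's inequality gives $E_\eta[Z]\le E[Z]$. Put $J_\eta(\pi)=E_\eta^\pi[C]$, and let $J^*_\eta=\inf_\pi J_\eta(\pi)$ be the hierarchical optimum.

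The case $\eta=0$ is expected cost. For $\eta>0$, read costs as durations and let $\beta=e^{-\eta}$. Then $V^\pi=E\beta^C=e^{-\eta J_\eta(\pi)}$ is the discounted value of a unit reward for finishing, and
$$J_\eta(\pi)\le(1+\varepsilon)J^*_\eta\iff V^\pi\ge(V^*)^{1+\varepsilon}.$$
Unlike an additive guarantee obtained by truncating the horizon, this remains informative for tasks much longer than $1/\eta$. Throughout, $0<\varepsilon\le1$.

## 3 Value Function Decomposition

Fix a window length $h\ge1$. In the *sealed program*, the agent makes each call in one of two ways. An *open* call is an ordinary call, and is allowed only if it leaves fewer than $h$ consecutive open frames on top of the stack. A *sealed* call also names an exit of the callee, its *subgoal*. If that invocation returns through a different exit, the run ends with $C=\infty$. The root has subgoal $e_0$.

An *abstract state* is a triple $x=(e,u,q)$. Here $e$ is the most recent pending subgoal, $u$ is the chain of open frames above the corresponding seal, and $q$ is the control state. Let $X$ be the set of these triples, and let $x_0=(e_0,\emptyset,q_0)$. Each $q$ occurs with at most $k(1+B+\dots+B^{h-1})\le kB^h$ pairs $(e,u)$.

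For $w:X\to[0,\infty]$ and a choice $a$ of cost $c$ at $x=(e,u,q)$, define
$$
Q^\eta_w(x,a)=
\begin{cases}
c+E_\eta[w(e,u,y)],\quad y\sim P(\cdot\mid q,a)&\text{move},\\
c+w(e,u\gamma,q')&\text{open call},\\
c+w(e',\emptyset,q')+w(e,u,\mathrm{ret}(\gamma,e'))&\text{sealed call with subgoal }e',\\
c+w(e,u',\mathrm{ret}(\gamma,q))&\text{return, }u=u'\gamma,\\
c&\text{return, }u=\emptyset,\ q=e,\\
\infty&\text{return, }u=\emptyset,\ q\ne e.
\end{cases}\tag{1}
$$
The third line is a two-part decomposition: the cost of the call plus the cost of completing the current subgoal. There is no external component.

Let $(\mathcal Tw)(x)=\min_aQ^\eta_w(x,a)$. Let $U_\eta(x)$ be the infimum of $E_\eta[C]$ over all policies of the sealed program, started at $x$ and stopped when its subgoal is met. A *table* $\sigma$ assigns one choice to each abstract state, and $J_\eta(\sigma,x)$ denotes its value.

**Theorem 1 (Decomposition).** *Let $\eta\ge0$ and $w:X\to[0,\infty]$.*

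*(a) If $w\le\mathcal Tw$, and $w$ is finite in case $\eta=0$, then $w\le U_\eta$.*

*(b) If $0\le\delta<1$ and $Q^\eta_w(x,\sigma(x))\le w(x)+\delta$ for all $x$, then $J_\eta(\sigma,x)\le w(x)/(1-\delta)$ for all $x$.*

*(c) $U_\eta=\mathcal TU_\eta$, and any table greedy for $U_\eta$ attains it. Moreover, $U_\eta$ is the pointwise supremum of the finite $w$ with $0\le w\le\mathcal Tw$.*

*Proof.* Represent a sealed run by a list of abstract states. The last entry is the current one. The others are the states at which suspended callers will resume if their subgoals are met. Each step replaces the last entry by the zero, one or two entries shown in (1).

Let $\Phi_t$ be the sum of $w$ over the list after $t$ steps, and let $C_t$ be the cost so far. Both are held fixed once the run ends. If $\Phi_t=\Phi^-+w(x)$ and the agent chooses $a$, then
$$E_\eta[C_{t+1}+\Phi_{t+1}\mid\text{history},a]=C_t+\Phi^-+Q^\eta_w(x,a).\tag2$$

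(a) Fix any policy. For $\eta>0$, equation (2) makes $e^{-\eta(C_t+\Phi_t)}$ a bounded supermartingale. Its limit is $e^{-\eta C}$, since $C_t\ge t$ on endless runs. Hence $Ee^{-\eta C}\le e^{-\eta w(x)}$.

For $\eta=0$, we may assume $EC<\infty$. Equation (2) gives $w(x)\le E[C_t+\Phi_t]$. Each list entry takes at least one more step to remove, so $\Phi_t\le\|w\|_\infty(C-C_t)$. Thus $E\Phi_t\to0$ and $w(x)\le EC$.

(b) Since costs are at least 1, the process $Y_t=(1-\delta)C_t+\Phi_t$ satisfies $E_\eta[Y_{t+1}\mid\text{history}]\le Y_t$ under $\sigma$. For $\eta=0$, this gives $(1-\delta)EC_t\le w(x)$, and monotone convergence finishes the proof. For $\eta>0$, bounded convergence and Jensen's inequality give
$$e^{-\eta w(x)}\le Ee^{-\eta(1-\delta)C}\le(Ee^{-\eta C})^{1-\delta}.$$

(c) Put $w_0=0$ and $w_{j+1}=\min(j+1,\mathcal Tw_j)$. These functions are finite and nondecreasing in $j$, so $w_j\le\mathcal Tw_j$. By (a), their limit $w$ is at most $U_\eta$. The operator $\mathcal T$ is continuous on $[0,\infty]^X$, so $w=\mathcal Tw$. By (b), a table greedy for $w$ has value at most $w$. Hence $w=U_\eta$. ∎

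## 4 State Abstraction and Transfer

We measure an abstraction by the information that crosses a call. The following definition allows any encoding of the context, including quantized exit values.

**Definition 1 ($b$-bit policy).** In a *$b$-bit policy*, each call passes one of at most $2^b$ labels. The decisions of an invocation, including the labels it passes, depend only on its label, its private random coins, and the history of states and actions at its own level.

A table defines such a policy for the original program, with label $(e,u)$ and
$$b\le h\log_2B+\log_2k.\tag3$$
If a subgoal is missed, the caller simply continues under its own label. The cost of a run is then never more than its sealed cost, so $J^*_\eta\le U_\eta(x_0)$. The next theorem bounds the gap with no assumption on the dynamics.

**Theorem 2 (Discounted completion reward).** *For every program and every $\eta>0$,*
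$$U_\eta(x_0)\le\Big(1+\frac{\ln k}{2\eta h}\Big)J^*_\eta .$$
*In particular, for $h=\lceil\ln k/(2\eta\varepsilon)\rceil$, the greedy table has discounted value at least $(V^*)^{1+\varepsilon}$.*

*Proof.* Let $\pi$ be any policy of the original program. Draw $\rho$ uniformly from $\{1,\dots,h\}$. Follow $\pi$, sealing exactly those calls that bring the stack height to a number congruent to $\rho$ modulo $h$. Choose each subgoal independently and uniformly among the callee's exits. This is a legal sealed policy; call its cost $C'$.

Condition on a finishing run of $\pi$ with cost $C$ and $m$ calls. Every call has a matching return, so $m\le C/2$. If offset $\rho$ seals $m_\rho$ calls, then $\sum_\rho m_\rho=m$. By convexity, all guesses are correct with probability at least
$$\frac1h\sum_\rho k^{-m_\rho}\ge k^{-m/h}\ge k^{-C/(2h)}.$$
With $\theta=\ln k/(2\eta h)$, it follows that
$$Ee^{-\eta C'}\ge Ee^{-\eta(1+\theta)C}\ge(Ee^{-\eta C})^{1+\theta}.$$
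Take logarithms and then the infimum over $\pi$. ∎

Random guessing is useless for expected cost, because a single miss makes the sealed cost infinite. We now give a condition under which the *optimal* discounted table meets all its subgoals and has nearly optimal expected cost.

**Definition 2 ($L$-correctable).** For $L\ge1$, a program is *$L$-correctable* if, for any two outcomes $y,y'$ of the same move, some policy using only moves reaches $y'$ from $y$ at expected cost at most $L$.

For example, consider a navigation subroutine that may move freely in a maze at unit cost. Suppose a move succeeds with probability $p>1/2$ and otherwise leads to the same or an adjacent cell. Two outcomes are at most two cells apart, so $L=2/(2p-1)$ works for every maze, whatever its size.

**Theorem 3 (Expected cost).** *If the program is $L$-correctable and $h\ge L^2\ln k/(2\varepsilon^2)$, then $U_0(x_0)\le(1+\varepsilon)J^*_0$.*

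*Proof.* Put $\eta=2\varepsilon/L^2$ and $w=U_\eta$, and let $\sigma$ be greedy for $Q^\eta_w$. Let $y,y'$ be outcomes of one move. From $(e,u,y)$ the agent can travel to $y'$ and then follow $\sigma$. The two costs are independent, so
$$w(e,u,y)\le L+w(e,u,y').\tag4$$
The values at the outcomes of a move are therefore all infinite, or all in an interval of length $L$.

For a random variable $Z$ in such an interval, Hoeffding's lemma gives $EZ\le E_\eta[Z]+\eta L^2/8$. Only the first line of (1) depends on $\eta$, so
$$Q^0_w(x,\sigma(x))\le w(x)+\varepsilon/4\qquad\text{for all }x.$$
Apply Theorem 1(b) to the expected-cost criterion, followed by Theorem 2 and $J^*_\eta\le J^*_0$:
$$U_0(x_0)\le\frac{U_\eta(x_0)}{1-\varepsilon/4}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}J^*_0\le(1+\varepsilon)J^*_0.\qquad∎$$

Under either theorem, recursive optimality for the sealed program gives near hierarchical optimality for the original. The result also supports transfer. The entries $U_\eta(e,\emptyset,q)$, and the choices that attain them, depend only on the subroutine containing $q$ and on its descendants. They can be computed once and used under any caller.

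## 5 The Planning and Learning Algorithms

The planning algorithm builds $X$ and solves (1). If only the optimal expected cost is wanted, correctability can be replaced by a condition that allows irreversible events.

A *configuration* $(s,q)$ consists of a control state $q$ and a chain $s$ of frames leading from the root to its subroutine. Let $J^*_0(s,q)$ be the optimal expected cost from there.

**Definition 3 ($L$-stable).** For $L\ge1$, a program is *$L$-stable* if $J^*_0$ is finite at every configuration, and $|J^*_0(s,y)-J^*_0(s,y')|\le L$ whenever $y,y'$ are outcomes of one move.

Let $N$ be the encoding length of the program and the parameters, all of which we take to be rational.

**Theorem 4 (Approximation schemes).**

*(a) For every program and $\eta>0$, a policy with $J_\eta\le(1+\varepsilon)J^*_\eta$ can be computed in time $N^{O(1+\log B/(\eta\varepsilon))}$.*

*(b) For an $L$-correctable program, a policy with $J_0\le(1+\varepsilon)J^*_0$, and a number in $[J_0^*,(1+\varepsilon)J_0^*]$, can be computed in time $N^{O(L^2\varepsilon^{-2}\log B)}$.*

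*(c) For an $L$-stable program, a number in $[J^*_0,(1+\varepsilon)J^*_0]$ can be computed within the same time as in (b).*

For fixed $\varepsilon$ and $\eta$ or $L$, these times are polynomial when $B$ is bounded and quasi-polynomial otherwise.

*Proof.* We have $|X|\le NkB^h$, so it suffices to solve (1) in time polynomial in $N$ and $|X|$.

(a) Take $h=\lceil\ln k/(\eta\varepsilon)\rceil$. The value $U_\eta(x)$ is finite exactly when some finite sealed run from $x$ succeeds. The set $X'$ of these states is found by a closure computation. Add $x$ if it has a move with an outcome already added, or another choice, other than a wrong return, all of whose successors in (1) are already added.

Let $p_{\min}$ be the least positive transition probability and $c_{\max}$ the largest cost. By induction, the $j$-th state added has value at most
$$(2^j-1)\big(c_{\max}+\eta^{-1}\ln(1/p_{\min})\big).$$

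Set $w=\infty$ off $X'$, and consider the finite vectors on $X'$ satisfying $0\le w\le\mathcal Tw$. This inequality holds automatically off $X'$. The set is convex, since each expression in (1) is concave. It contains $[0,1]^{X'}$, and by Theorem 1 its greatest element is $U_\eta$.

We can evaluate $\mathcal T$ to any precision. If $0\le w\le\mathcal Tw+\delta$, concavity and $c\ge1$ show that $(1-\delta)w$ is feasible, so weak membership is decidable in polynomial time. The ellipsoid method [11, Section 4.3], maximizing $\sum_{x\in X'}w(x)$, therefore approximates $U_\eta$ in time polynomial in $N$, $|X|$ and the number of bits of precision.

From this approximation choose a table satisfying Theorem 1(b) with $w=U_\eta$ and $\delta=\varepsilon/4$. By Theorem 2, its value is at most $\frac{1+\varepsilon/2}{1-\varepsilon/4}J^*_\eta\le(1+\varepsilon)J^*_\eta$.

(b) Take $h=\lceil L^2\ln k/(2\varepsilon^2)\rceil$. For $\eta=0$, the constraints $0\le w\le\mathcal Tw$ are linear, as in [9]. By Theorem 1(c), maximizing $w(x)$ gives $U_0(x)$, with an unbounded linear program signifying $\infty$. Output $U_0(x_0)$ and a greedy table, and apply Theorem 3.

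(c) For each ordered pair $y,y'$ of outcomes of a move, add a deterministic move from $y$ to $y'$ of cost $L$. The new program is $L$-correctable. By (b), it is enough to show that the new moves do not lower the optimum.

Let $\kappa$ bound the optimal expected cost, in the original program, of finishing the current invocation from any control state that occurs in a configuration. It is finite because there are finitely many such states. Finishing invocations one at a time shows that $J^*_0(s,q)\le\kappa(|s|+1)$.

Now take any policy of the new program with $EC<\infty$, and let $\omega_t$ be its configuration at time $t$. Every action satisfies $J^*_0(\omega_t)\le c+E[J^*_0(\omega_{t+1})]$. For old actions this is Bellman's inequality, and for new ones it is stability. From $(s,q)$ at least $|s|+1$ returns remain, so $J_0^*(\omega_t)\le\kappa(C-C_t)$. Therefore
$$J^*_0\le E[C_t]+\kappa E[C-C_t]\longrightarrow EC.\qquad∎$$

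For learning, suppose that the program, its costs and the outcome lists are known, while the probabilities are available only through a simulator. The learner samples every move, solves (1) for the empirical model with $\eta=0$, and returns a greedy table.

**Theorem 5 (Learning).** *Let the program be $L$-correctable, with $m$ moves of at most $d$ outcomes each, and take $h$ as in Theorem 3. With $\lceil8L^2\varepsilon^{-2}(d+\ln(m/\rho))\rceil$ samples per move, the learned policy has expected cost at most $(1+\varepsilon)^2J^*_0$ with probability at least $1-\rho$.*

The sample size does not depend on $J^*_0$, which may be exponential in $N$.

*Proof.* Put $\delta=\varepsilon/(4L)$. By Hoeffding's inequality and a union bound over moves and subsets of outcomes, with probability at least $1-\rho$ every empirical distribution is within total variation $\delta$ of the truth. If a function varies by at most $D$ over the outcomes of a move, its two expectations then differ by at most $\delta D$. We use this three times.

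First, the true optimal cost of reaching a given state by moves varies by at most $L$ over the outcomes of any move, unless it is infinite on all of them. Running its greedy policy in the empirical model and arguing as in Theorem 1(b) shows that any two listed outcomes are connected there at cost at most $\hat L=L/(1-\delta L)$.

Second, $U_0$ satisfies (4). Theorem 1(b), applied in the empirical model, gives $\hat U_0\le U_0/(1-\delta L)$ for the empirical solution $\hat U_0$.

Third, $\hat U_0$ satisfies (4) with $\hat L$ on all listed outcomes. Theorem 1(b), applied in the true model, bounds the cost of the learned table by
$$\frac{\hat U_0(x_0)}{1-\delta\hat L}\le\frac{U_0(x_0)}{1-2\delta L}\le(1+\varepsilon)^2J^*_0.\qquad∎$$

## 6 Lower Bounds

For bounded $B$, equation (3) gives contexts of $O((1+1/(\eta\varepsilon))\log k)$ bits in Theorem 2 and $O(L^2\varepsilon^{-2}\log k)$ bits in Theorem 3. We now show that both are optimal when $\varepsilon$ is small and there are enough exits.

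All examples are *chain programs*. A chain of depth $n$ has subroutines $D_1,\dots,D_n,G$, each with one entry state, and $D_1$ is the root. Subroutine $D_i$ obtains a bit $z_i$ in one move, by a fair coin unless stated otherwise. It then calls the next subroutine with frame $(i,z_i)$, so $B=2$. The exit of $G$ is a record. Each frame updates the record through $\mathrm{ret}$, and $D_i$ returns it at once. The root instead makes a final move, depending on the record, before returning. Unspecified costs are 1.

**Theorem 6 (Discounted lower bound).** *Let $0<\eta\varepsilon\le2^{-8}$ and $k\ge(\eta\varepsilon)^{-4}$. There is a program with $B=2$ and at most $k$ exits per subroutine in which every $b$-bit policy with $J_\eta\le(1+\varepsilon)J^*_\eta$ has $b=\Omega(\log k/(\eta\varepsilon))$.*

*Proof.* Put $t=\lfloor\log_4k\rfloor$, $K=2^t$ and $r=\lfloor1/(20\eta\varepsilon)\rfloor$. Then $t\ge16$ and $2\le r\le\sqrt K$.

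Use a chain of depth $rt$. Its bits $z_i\in\{0,1\}$ are the binary coordinates of the coefficients of a uniformly random polynomial $f$ of degree less than $r$ over $\mathbb F_K$. Thus $f(\ell)=\sum_iz_i\alpha_i(\ell)$ for fixed functions $\alpha_i$.

Subroutine $G$ draws a uniform $s\in\mathbb F_K$, chooses $\ell\in\mathbb F_K$, and returns $(\ell,s)$. Frame $(i,z_i)$ subtracts $z_i\alpha_i(\ell)$ from the second component. The root finishes if the result is zero, that is, if $f(\ell)=s$, and otherwise loops forever. There are $K^2\le k$ records, and every finishing run costs $T=3rt+4\le4rt$.

The values of $f-s$ are uniform and pairwise independent. By inclusion–exclusion, a solution exists with probability at least $1-\binom K2K^{-2}\ge\frac12$. Hence $J^*_\eta\le T+\eta^{-1}\ln2$.

Now let $b\le rt/2$, and fix the private coins of $G$. Each label $\lambda$ determines a map $g_\lambda:s\mapsto\ell$. Let $Z_\lambda=|\{s:f(g_\lambda(s))=s\}|$. Any $r$ distinct values of $s$ all succeed with probability $K^{-r}$ if their images are distinct, and with probability zero otherwise. Therefore
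$$E\big[((Z_\lambda-r)^+)^r\big]\le E[Z_\lambda(Z_\lambda-1)\cdots(Z_\lambda-r+1)]\le1 .$$
Summing over labels and applying Jensen's inequality gives $E\max_\lambda Z_\lambda\le r+2^{b/r}\le2\sqrt K$.

Since $s$ is independent of $f$ and the label, the policy finishes with probability at most $2/\sqrt K$. Thus $J_\eta\ge T+(t/2-1)\eta^{-1}\ln2$, and
$$J_\eta-(1+\varepsilon)J^*_\eta\ge\frac{(t/2-3)\ln2}{\eta}-\varepsilon T\ge\frac{0.21t-0.2t}{\eta}>0.\qquad∎$$

For the next result we use two standard facts about uniform sign vectors $z$. First, $E\max_{j\le m}\langle v_j,z\rangle\le\max_j\|v_j\|_2\sqrt{2\ln m}$. Second, a sum $S$ of $m$ fair signs satisfies $\ln\Pr(S\ge t\sqrt m)=-(1+o(1))t^2/2$ when $t\to\infty$ and $t/\sqrt m\to0$ [5, Theorem 3.7.1].

**Theorem 7 (Expected-cost lower bound).** *Let $L/\varepsilon$ exceed a sufficiently large absolute constant, and let $k\ge(L/\varepsilon)^{500}$. There is an $L$-correctable program with $B=2$ and at most $k$ exits per subroutine in which every $b$-bit policy with $J_0\le(1+\varepsilon)J^*_0$ has $b=\Omega(L^2\varepsilon^{-2}\log k)$.*

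*Proof.* Put
$$K=\lfloor\sqrt k\rfloor,\qquad n=\lfloor10^{-4}L^2\varepsilon^{-2}\ln K\rfloor,\qquad\nu=\sqrt{2n\ln K},\qquad A=\lceil\sqrt2\,\nu\rceil.$$
As $L/\varepsilon\to\infty$, we have $\ln K/n\to0$, and eventually $K\ge n^{100}$.

*The vectors.* We claim that there are vectors $a_\ell=(a'_\ell,a''_\ell)\in\{\pm1\}^n\times\{\pm1\}^n$, for $\ell=1,\dots,K$, such that

1. $\|\sum_{\ell\in I}a'_\ell\|_2\le3n\sqrt{\ln K}$ whenever $|I|\le n$;
2. $E_z(A-\max_\ell\langle a_\ell,z\rangle)^+\le0.04\nu$.

Choose them independently and uniformly. For fixed $I$, the coordinates $\xi$ of the sum are independent and satisfy $Ee^{\xi^2/(4n)}\le\sqrt2$. Property 1 thus fails with probability at most $(K+1)^n2^{n/2}K^{-9n/4}<1/2$.

For fixed $z$, the $K$ inner products are independent, and each reaches $0.99\sqrt2\nu$ with probability at least $K^{-0.99}$. None does with probability at most $\exp(-K^{0.01})\le e^{-n}$. The mean of the left side of property 2 is therefore at most $0.01\sqrt2\nu+1+(A+2n)e^{-n}\le0.02\nu$. Markov's inequality proves the claim.

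*The program.* Use a chain of depth $2n$ with coins in $\{\pm1\}$. Add *repair* moves of cost $L$ between the two outcomes of each coin. Subroutine $G$ chooses $\ell$ and returns $(\ell,0)$. Each frame adds its sign times $a_\ell(i)$ to the second component, and the final move costs $1+\frac L2(A-S)^+$, where $S$ is the total. There are at most $K(4n+1)\le k$ records.

Let $z$ denote the coins before any repair, and put $T=6n+3\le7n$. A repair costs $L$ and lowers the final payment by at most $L$. Hence
$$C\ge T+\tfrac L2(A-\langle a_\ell,z\rangle)^+,\tag5$$
with equality if no repair is made. Property 2 gives $J^*_0\le T+0.02L\nu$.

*Short labels.* Consider a policy of finite expected cost with $b\le n/1000$. Split $z$ into halves $(z',z'')$, and let $\lambda$ be the label passed to $D_{n+1}$. Fix the private coins of $D_{n+1},\dots,D_{2n},G$. Then $\ell=g_\lambda(z'')$, and $z''$ is independent of $(z',\lambda)$.

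For each label let $p$ be the law of $g_\lambda(z'')$. Call $\ell$ *heavy* if $p_\ell>1/n$ and *light* otherwise. There are fewer than $n$ heavy indices; let $\alpha$ be their total mass. Put $\mu_\lambda=\sum_{\ell\text{ light}}p_\ell a'_\ell$. The vector of light weights is a convex combination of vectors $\frac1n\mathbf1_I$ with $|I|\le n$. Property 1 therefore gives $\|\mu_\lambda\|_2\le3\sqrt{\ln K}$.

Let $R'=(\max_\ell\langle a'_\ell,z'\rangle-\nu)^+$, and define $R''$ likewise from the second halves. By Hoeffding's inequality, each has mean at most
$$\int_0^\infty Ke^{-(\nu+t)^2/(2n)}\,dt\le n/\nu=\nu/(2\ln K).$$
For fixed $z'$ and $\lambda$, separating heavy and light indices gives
$$E_{z''}\langle a'_\ell,z'\rangle\le\alpha\nu+R'+\langle\mu_\lambda,z'\rangle,$$
$$E_{z''}\langle a''_\ell,z''\rangle\le\sqrt{2n\ln n}+(1-\alpha)\nu+ER''.$$
In the second line, the heavy contribution is bounded by the expected maximum of zero and the heavy inner products.

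Add these bounds, maximize over the $2^b$ labels, and average over $z'$:
$$E\langle a_\ell,z\rangle\le\nu\left(1+\frac1{\ln K}+\sqrt{\frac{\ln n}{\ln K}}+3\sqrt{\frac{b\ln2}{n}}\right)\le1.2\nu.$$
By (5), $J_0\ge T+0.1L\nu$. Consequently $J_0-(1+\varepsilon)J^*_0\ge0.06L\nu-7\varepsilon n$, which is positive by the choice of $n$. ∎

Stability cannot replace correctability in Theorem 3, although it suffices for Theorem 4(c). In a chain of depth $n$ with signs $z_i$, let $G$ draw a uniform index $i$ and guess $z_i$. Frame $i$ multiplies the guess by $z_i$, and the root charges an extra $n$ if the result is $-1$. Here $k=2n$ and $J^*_0=3n+4$, and no random outcome affects the optimal cost-to-go.

With the coins of $G$ fixed, each label determines a vector $g_\lambda$ of guesses. For $b\le n/10$, the probability of a correct guess is at most $\frac12+\frac1{2n}E\max_\lambda\langle g_\lambda,z\rangle<0.69$. A relative loss of $0.04$ thus requires $\Omega(k)$ bits.

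Finally we turn to running time. The exponential time hypothesis (ETH) implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [15]. We also use Dinur's quasi-linear PCP theorem [7]. It maps such a formula in polynomial time to a 3CNF formula with $M=m\operatorname{polylog}m$ clauses. Satisfiable formulas stay satisfiable, and otherwise every assignment violates at least a fraction $\delta$ of the clauses, for an absolute constant $\delta>0$.

**Theorem 8 (Running time).** *Assume ETH. There is no $\zeta>0$ for which $J^*_0$ can be approximated within a factor $1+\varepsilon$ in time $N^{O(\varepsilon^{-2+\zeta})}$, with $\varepsilon$ part of the input. This holds even for programs with $B=2$ that are both 1-correctable and 1-stable.*

*Proof.* By duplicating clauses and halving $\delta$, assume $M=2^j$. Put $\tau=2M+1$ and $R=\lfloor\delta\sqrt\tau/(4j)\rfloor$.

Use a chain in which the agent *chooses* one bit for each of the at most $3M$ variables. Subroutine $G$ generates a $j$-bit clause index, each bit being the sign of a sum of $\tau$ fair coins. Its state holds the bits so far, the number of flips and the running sum. Repair moves of cost 1 change the running sum by $\pm2$ within its possible range.

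The returned record holds the clause and a flag, which is set by any frame that satisfies the clause. The root pays an extra $R$ if the flag is unset. This program has size $\mathrm{poly}(M)$ and is 1-correctable. Its optimal cost is finite at every configuration, so it is also 1-stable. Apart from repairs and the penalty, all finishing runs have the same cost $T=O(M\log M)$.

If the formula is satisfiable, then $J^*_0=T$. Otherwise, the unrepaired coins select a violated clause with probability at least $\delta$. The probability that some unrepaired sum has absolute value at most $2R$ is at most $2jR/\sqrt\tau\le\delta/2$. With probability at least $\delta/2$, the agent must therefore pay the penalty or make more than $R$ repairs. Hence $J^*_0\ge T+\delta R/2$.

The two cases are distinguished with $\varepsilon=\delta R/(4T)=\Omega(M^{-1/2}\log^{-2}M)$. We may assume $\zeta<1$. The supposed algorithm would then decide satisfiability in time $\exp(M^{1-\zeta/2}\operatorname{polylog}M)=2^{o(m)}$. ∎

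## 7 Conclusions and Future Work

For goal-directed programs with step costs at least 1, the external component of the value function can be traded for a short window on the stack and one subgoal. This holds for all dynamics under a discounted completion reward, and for correctable dynamics under expected cost. The abstraction is constructed automatically and needs only a two-part decomposition. With boundedly many calling frames, it passes an optimal number of bits, up to a constant factor, in the parameter ranges of Section 6.

These results are approximate and concern the call stack. Exact safety, and the removal of environment features within a subroutine, still call for conditions like those of [1]. For stable programs, the optimal cost is easy to approximate even though a good policy may need $\Omega(k)$ bits of context. It remains open whether such a policy can be executed efficiently by an agent that reads its whole stack.

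## References

[1] D. Andre and S. Russell. State abstraction for programmable reinforcement learning agents. *AAAI*, 2002, and its earlier version for PHAMs.

[2] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM* 41, 1994.

[3] V. Blondel and Y. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27, 2005.

[4] K. Chua, Q. Lei, and J. Lee. Provable hierarchy-based meta-reinforcement learning. arXiv:2110.09507, 2021.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[6] T. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR* 13, 2000.

[7] I. Dinur. The PCP theorem by gap amplification. *JACM* 54, 2007.

[8] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.

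[9] K. Etessami, D. Wojtczak, and M. Yannakakis. Recursive stochastic games with positive rewards. *ICALP*, 2008.

[10] K. Etessami and M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *JACM* 62, 2015.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Recursive reinforcement learning. *NeurIPS*, 2022.

[13] M. Hauskrecht, N. Meuleau, L. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998.

[14] R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science* 18, 1972.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[16] S. Junges and M. Spaan. Abstraction-refinement for hierarchical probabilistic models. *CAV*, 2022.

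[17] B. Marthi, S. Russell, and D. Andre. A compact, hierarchically optimal Q-function decomposition. *UAI*, 2006.

[18] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*, 1998.

[19] R. Parr and S. Russell. Reinforcement learning with hierarchies of machines. *NIPS 10*, 1998.
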